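\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Complexity Trichotomy for Binary Robust Least Squares\\ under Perturbed Noise Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Binary Robust Least Squares (BRLS) problem minimizes the largest residual produced by a binary combination of the columns of a noise matrix. We consider linear BRLS over a polytope with rational data. We classify all families of noise matrices by the complexity of this problem when the columns may have arbitrary lengths and may each be rotated by a small fixed angle. Only three cases occur. The problem is solvable exactly in polynomial time; or it is NP-hard and has a fully polynomial-time approximation scheme; or it is NP-hard to improve on the ratio $2/\pi$ available for general matrices. Two geometric indices decide the case. They count nearly orthogonal columns and nearly orthogonal longest signed sums of columns.

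The classification yields exact algorithms for mixed-angle matrices of unbounded rank, with sharp thresholds. If all columns lie within angle $\theta<\pi/2$ of a $d$-dimensional subspace, with $d$ and $\theta$ fixed, the problem is polynomial for $\tan\theta<\mu_d$ and NP-hard for $\tan\theta>\mu_d$, where $\mu_d=\Gamma(d/2)/(\sqrt\pi\,\Gamma((d+1)/2))$. If all pairwise cosines have absolute value at least a fixed $\delta>0$, it is polynomial for $\delta>1/3$ and NP-hard for $\delta\le1/3$.
\end{abstract}

\section{Introduction}

Observations in regression and state estimation may be affected by faults, attacks or label errors, each of which is either present or absent. Zhou and Chen \cite{ZC} model this situation by the Binary Robust Least Squares problem
\begin{equation}\label{brls}
\min_{x\in\mathcal X}\ \max_{y\in\{0,1\}^n}\ \Theta(x,y):=\frac12\|F(x)-Cy\|^2,\tag{BRLS}
\end{equation}
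where the columns of $C=(c_1,\dots,c_n)\in\R^{r\times n}$ are the noise modes. They show that it has the same value function as least squares with hypercube uncertainty \cite{CK}. Throughout, $F$ is affine, $\mathcal X\subseteq\R^m$ is a nonempty polytope given by inequalities, and the input is rational. All columns are nonzero, and $\theta_{ij}$ is the angle between $c_i$ and $c_j$. The following families illustrate how these angles can be structured.

\paragraph{1. Acute matrices.}
If $\theta_{ij}\le\pi/2$ for all $i,j$, the inner problem is supermodular and can be solved exactly. For general $C$, the method of \cite{ZC} uses a semidefinite oracle with ratio arbitrarily close to $2/\pi$. That paper leaves open the design of algorithms that exploit the structure of \emph{mixed-angle} matrices, which have both acute and obtuse pairs of columns.

\paragraph{2. Noise with a few common factors.}
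Let $\mathcal N(d,\theta)$ be the family of matrices whose columns all make an angle at most $\theta$ with one subspace of dimension at most $d$. The subspace is not part of the input. For $\theta>0$ the rank is unbounded.

\paragraph{3. Noise without nearly orthogonal modes.}
Let $\mathcal G(\delta)$ be the family of matrices with $|\cos\theta_{ij}|\ge\delta$ for all $i,j$. The signs of the cosines are unrestricted.

\medskip
We use the solution concept of \cite{ZC}, which extends that of \cite{AMH}.

\begin{definition}
Let $\alpha\in(0,1]$ and $\epsilon\ge0$. A feasible pair $(\hat x,\hat y)$ is an $(\alpha,\epsilon)$-approximate minimax point if
\[
\alpha\max_y\Theta(\hat x,y)\le\Theta(\hat x,\hat y)\le\alpha^{-1}\min_x\max_y\Theta(x,y)+\epsilon .
\]
For $\alpha=1$ and $\epsilon=0$ it is a global minimax point. A fully polynomial-time approximation scheme (FPTAS) finds a $(1-\epsilon,0)$-approximate minimax point in time polynomial in the input length and $1/\epsilon$.
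\end{definition}

Noise directions are usually measured or estimated. We therefore ask which structures remain useful when each direction is slightly wrong.

\begin{definition}
A matrix $C'$ is \emph{$\eta$-close} to $C$ if, after appending zero rows and applying an orthogonal map, every column of $C'$ makes an angle at most $\eta$ with the line spanned by some column of $C$. For a family $\mathcal C$ of matrices, $\mathcal C_\eta$ denotes the family of all matrices that are $\eta$-close to a member of $\mathcal C$.
\end{definition}

The answer is expressed by two indices. Put $\hat c_i=c_i/\|c_i\|$ and, for $a\in\R^n$,
\[
w(a)=\sum_i a_i\hat c_i,\qquad
R(a)=\max_{\sigma\in\{\pm1\}^n}\Big\|\sum_i\sigma_ia_i\hat c_i\Big\|=\max_{\|e\|\le1}\sum_i|a_i|\,|\ip{\hat c_i}{e}| .
\]

\begin{definition}
A nonzero vector $w(a)$ is a \emph{$\xi$-maximal sum} of $C$ if $R(a)\le(1+\xi)\|w(a)\|$. The \emph{column index} $p(C)$ is the largest $k$ such that $C$ has $k$ columns whose pairwise cosines are at most $1/k$ in absolute value. The \emph{sum index} $q(C)$ is the largest $k$ such that $C$ has $k$ sums that are $(1/k)$-maximal and whose pairwise cosines are at most $1/k$ in absolute value.
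\end{definition}

The main difficulty is exact optimization when the column lengths span many scales. Nearly optimal noise patterns can branch at each scale, which may produce exponentially many of them. We show that repeated branching creates nearly orthogonal maximal sums. Conversely, every family with arbitrarily many such sums encodes Max-Cut after a small perturbation.

Robust least squares with ellipsoidal uncertainty is a tractable convex problem \cite{EL}. For binary uncertainty, the ratio $2/\pi$ is due to Nesterov \cite{Nes}, and Bri\"et, Regev and Saket \cite{BRS} proved that it is optimal for general matrices unless $\mathrm P=\mathrm{NP}$. The results closest to ours solve the inner problem exactly for fixed rank, by enumerating faces of a zonotope \cite{AFLS,FFL,HCR}; see \cite{HLL,SM} for recent extensions. They do not apply once the columns are perturbed. Methods based on a nearby low-rank matrix or on threshold rank give approximate solutions \cite{AHRS,Ste}.

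We use several ideas from other work. Enumerating sparse convex combinations follows Barman \cite{Bar}. Recovering an exact solution from a sampled one appears in work on dense stable instances of Max-Cut \cite{BDLS}; we make no stability assumption on the optimum. Our approximate outer method adapts the core-set argument of \cite{BHI}. Extracting a homogeneous system of vectors by Ramsey's theorem is familiar from Banach space theory \cite{BS} and from the study of equiangular lines \cite{BDKS}.

Our results are the following.
\begin{enumerate}
\item For each fixed bound on $q(C)$, we compute a global minimax point in deterministic polynomial time, with no restriction on the rank or on the column lengths. For each fixed bound on $p(C)$, the same inner algorithm gives an FPTAS (Theorem~\ref{thm:alg}).
\item These conditions are necessary for tractability under perturbation, unless $\mathrm P=\mathrm{NP}$. Let $\mathcal C$ be any family and $\eta>0$. If $q$ is unbounded on $\mathcal C$, then \ref{brls} is NP-hard on $\mathcal C_\eta$. If $p$ is unbounded, improving on $2/\pi$ is NP-hard there. This gives a trichotomy for all families (Theorem~\ref{thm:tri}).
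\item We locate the threshold of exact solvability for $\mathcal N(d,\theta)$ and $\mathcal G(\delta)$ (Theorems~\ref{thm:rank} and~\ref{thm:gap}). For $d=1,2,3$, fixed-rank tractability survives all rotations by a fixed angle below $45^\circ$, $\arctan(2/\pi)\approx32.5^\circ$ and $\arctan(1/2)\approx26.6^\circ$, respectively, and is lost above these angles. For $\mathcal G(\delta)$ the threshold is $\delta=1/3$.
\end{enumerate}

Section~\ref{sec:structure} counts nearly optimal noise patterns. Sections~\ref{sec:bounded} and~\ref{sec:unbounded} treat bounded and unbounded indices. Section~\ref{sec:thresholds} derives the thresholds, and Section~\ref{sec:conclusion} concludes.

\section*{Notation}

We write $[n]=\{1,\dots,n\}$, $e_l$ for a coordinate vector, $P_E$ for the orthogonal projection onto $E$, and $g$ for a standard Gaussian vector. A set is \emph{$\rho$-separated} if its pairwise distances are at least $\rho$. We use three standard facts \cite{LT,Ver}.
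\begin{itemize}
\item \emph{Maurey's lemma.} If $v_1,\dots,v_N$ are independent copies of a random vector $v$ in the unit ball, then $\E\|\frac1N\sum_iv_i-\E v\|\le N^{-1/2}$.
\item \emph{Symmetrization and contraction.} In the same setting,
\begin{equation}\label{eq:sym}
\E\sup_{\|e\|\le1}\Big|\frac1N\sum_i|\ip{v_i}{e}|-\E|\ip ve|\Big|\le4N^{-1/2}.
\end{equation}
\item \emph{Sudakov's inequality.} A finite $\rho$-separated set $U$ satisfies $\rho\sqrt{\log|U|}\le c\,\E\max_{u\in U}\ip gu$, with an absolute constant $c$.
\end{itemize}

\section{Structural Properties of the Inner Objective}\label{sec:structure}

\subsection{The Two Indices}

\begin{lemma}\label{lem:index}
The following statements hold.
\begin{enumerate}
\item[(i)] $p(C)\le q(C)\le\operatorname{rank}C$.
\item[(ii)] If $p(C)<k$, then $\|a\|_1\le k^2R(a)$ for all $a$. Moreover, some $W\succeq0$ satisfies $\operatorname{tr}W\le k^3$ and $\hat c_i^\top W\hat c_i\ge1$ for all $i$.
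\item[(iii)] Let $\dim E\le d$ and $\gamma,\xi>0$. If $\|P_Ew\|\ge\gamma\|w\|$ for every column $w$, then $p(C)\le2d/\gamma^2$. If this holds for every $\xi$-maximal sum $w$, then $q(C)\le\max\{1/\xi,2d/\gamma^2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider $k$ unit vectors whose pairwise cosines are at most $1/k$ in absolute value. Their Gram matrix has all eigenvalues in $(0,2)$. Hence they are independent, and the squared norms of their projections onto $E$ add up to at most $2d$. Since every column is a $0$-maximal sum, (i) and (iii) follow.

For (ii), take an inclusion-maximal set $I$ of columns with pairwise absolute cosines at most $1/k$. Then $|I|<k$, and each $i\in[n]$ has some $j\in I$ with $|\ip{\hat c_i}{\hat c_j}|\ge1/k$. Thus
\[
kR(a)\ge\sum_{j\in I}\sum_i|a_i|\,|\ip{\hat c_i}{\hat c_j}|\ge\|a\|_1/k,
\]
and $W=k^2\sum_{j\in I}\hat c_j\hat c_j^\top$ has the required properties.
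\end{proof}

\begin{lemma}\label{lem:stable}
Let $C'$ be $\eta$-close to $C$ with $\eta=1/(100k^3)$. If $p(C)<k$, then $p(C')<100k$. If $q(C)<k$, then $q(C')<100k$.
\end{lemma}

\begin{proof}
Deleting, negating or repeating columns increases neither index. For repetition, note that merging the coefficients of equal columns preserves $w(a)$ and does not increase $R(a)$. We may thus assume $\|\hat c_i'-\hat c_i\|\le\eta$ for all $i$. Cosines of columns then change by at most $2\eta$, which proves the first claim.

Let $q(C)<k$ and $\xi=1/(100k)$. By Lemma~\ref{lem:index}, a signed sum with coefficients $a$ changes by at most $\eta\|a\|_1\le\xi R(a)$ between $C$ and $C'$. If $w'(a)$ is $\xi$-maximal for $C'$, then
\[
R(a)\le(1+\xi)\big(\|w(a)\|+\xi R(a)\big)+\xi R(a).
\]
So $w(a)$ is $4\xi$-maximal for $C$, and the unit vectors along $w(a)$ and $w'(a)$ differ by at most $4\xi$. If $q(C')\ge100k$, we obtain $k$ such sums of $C$ with absolute cosines at most $9\xi\le1/k$. This contradicts $q(C)<k$.
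\end{proof}

\subsection{Nearly Optimal Noise Patterns}

Substitute $y=(\mathbf 1-s)/2$ and $b=b(x):=2F(x)-C\mathbf 1$. Then $\Theta(x,y)=f(s)/8$, where
\[
u(s)=b+Cs,\qquad f(s)=\|u(s)\|^2,\qquad s\in\{\pm1\}^n .
\]
Fix $b$, a maximizer $s^*$, and put $u^*=u(s^*)$ and $f^*=f(s^*)$. Define
\begin{equation}\label{eq:psi}
\Psi(v)=\max_s\big\{f(s)-\|v-u(s)\|^2\big\}=2\ip bv+2\sum_i|\ip{c_i}v|-\|v\|^2 .
\end{equation}
The maximum is attained at $s(v)_i=\operatorname{sign}\ip{c_i}v$, with $\operatorname{sign}0=1$. Clearly
\begin{equation}\label{eq:psi2}
f^*-\|v-u^*\|^2\le\Psi(v)\le f^* .
\end{equation}

Call $s$ \emph{$\rho$-good} if $s=s(v)$ for some $v$ with $\Psi(v)\ge f^*-\rho^2$. In that case $f^*-f(s)+\|v-u(s)\|^2\le\rho^2$, so
\begin{equation}\label{eq:good}
f(s)\ge f^*-\rho^2,\qquad s_i\ip{\hat c_i}{u(s)}\ge-\rho\quad\text{for all }i.
\end{equation}
The distance between two sign vectors will always mean $\|u(s)-u(s')\|$. A \emph{$\rho$-packing} is a $\rho$-separated set of $\rho$-good sign vectors.

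\begin{lemma}\label{lem:exchange}
Suppose $f(s),f(s')\ge f^*-\rho^2$, and let $D=\{i:s_i\ne s_i'\}$. Put $a_i=s_i\|c_i\|$ on $D$ and $a_i=0$ elsewhere. Then $w(a)=(u(s)-u(s'))/2$ and $R(a)^2\le\|w(a)\|^2+\rho^2$.
\end{lemma}

\begin{proof}
Let $u_0=(u(s)+u(s'))/2$. For all signs $\sigma$, both points $u_0\pm\sum_{i\in D}\sigma_ic_i$ are values of $u(\cdot)$. Averaging their squared norms gives $\|u_0\|^2+R(a)^2\le f^*$. Also, $\|u_0\|^2+\|w(a)\|^2=(f(s)+f(s'))/2\ge f^*-\rho^2$.
\end{proof}

\begin{lemma}\label{lem:thin}
Let $p(C)<k$, $\Lambda\ge1$ and $B(\Lambda)=\exp(c^2k^6\Lambda^2)$. Every $\rho$-packing $\mathcal P$ contains a $\Lambda\rho$-packing of size at least $|\mathcal P|/B(\Lambda)$.
\end{lemma}

\begin{proof}
Put $\tau=\Lambda\rho$. We show that for every $v$ the set $S=\{s\in\mathcal P:\|u(s)-v\|\le\tau\}$ has at most $B(\Lambda)$ elements. A maximal $\tau$-separated subset of $\mathcal P$ then has the required size.

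Let $H(v)=\Psi(v)+\|v\|^2=\max_s2\ip v{u(s)}$, and take $W$ from Lemma~\ref{lem:index}(ii). The variable $\ip{c_i}{W^{1/2}g}$ has at least the variance of $\ip{c_i}g$. Comparing the terms of \eqref{eq:psi} one at a time and using \eqref{eq:psi2}, we get
\[
\E H(v+\tau g)\le\E H(v+\tau W^{1/2}g)\le f^*+\|v\|^2+k^3\tau^2 .
\]
For $s\in S$ we have $2\ip v{u(s)}=f(s)+\|v\|^2-\|u(s)-v\|^2\ge f^*+\|v\|^2-2\tau^2$. Therefore $2\tau\,\E\max_{s\in S}\ip g{u(s)}\le(k^3+2)\tau^2\le2k^3\tau^2$. Sudakov's inequality completes the proof.
\end{proof}

Put $\alpha_i$ equal to the integer power of two with $\|c_i\|\le\alpha_i<2\|c_i\|$, and define
\[
\rho_0=3\sum_i\alpha_i,\qquad\rho_j=2^{-j}\rho_0 .
\]
All distances between sign vectors are smaller than $\rho_0$. By Lemma~\ref{lem:thin}, a $\rho_j$-packing has at most $B(2)^j$ elements. This suffices for approximation, but exact optimization requires $j$ as large as the input length. The next proposition is the key step: a bound on $q$ makes the count polynomial in $j$.

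\begin{proposition}\label{prop:count}
Let $q(C)<k$, $\gamma=1/(4k^3)$, $N=\gamma^{-2}$ and $j\ge1$. Every $\rho_j$-packing has fewer than
\[
2B(1/\gamma)\big(j\,n^NB(6/\gamma)\big)^{k-1}
\]
elements.
\end{proposition}

\begin{proof}
Write $\rho=\rho_j$ and suppose that a packing reaches this size. By Lemma~\ref{lem:thin} it has a $(\rho/\gamma)$-separated subset $\mathcal P_1$ of size at least $2(jn^NB(6/\gamma))^{k-1}$. We construct sets $\mathcal P_1\supseteq\mathcal P_2\supseteq\cdots$ and sums $w_1,\dots,w_k$.

Suppose $|\mathcal P_l|\ge2$. For $s\in\mathcal P_l$, choose a nearest neighbor $s'\in\mathcal P_l$, and let $D$, $a$ and $w=w(a)$ be as in Lemma~\ref{lem:exchange}. Since $\|w\|\ge\rho/(2\gamma)$, that lemma and Lemma~\ref{lem:index}(ii) give
\begin{equation}\label{eq:nearmax}
R(a)\le(1+2\gamma)\|w\|,\qquad\|a\|_1\le2k^2\|w\| .
\end{equation}
Assign two labels to $s$. The first is the number $t\in\{\rho,2\rho,\dots,2^{j-1}\rho\}$ with $t\le\|u(s)-u(s')\|<2t$. The second is a tuple $(i_1,\dots,i_N)\in D^N$, supplied by Maurey's lemma, such that
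\begin{equation}\label{eq:maurey}
\Big\|w-\frac{\|a\|_1}N\sum_{\nu=1}^Ns_{i_\nu}\hat c_{i_\nu}\Big\|\le\gamma\|a\|_1 .
\end{equation}
Some subset $\mathcal Q\subseteq\mathcal P_l$ of size at least $|\mathcal P_l|/(jn^N)$ has constant labels. It is a $t$-packing, because each of its members is at distance at least $t$ from its nearest neighbor. Let $w_l$ be the sum $w$ attached to one member of $\mathcal Q$.

Let $i$ be one of the common indices $i_\nu$, and let $s\in\mathcal Q$. Since $s_i'=-s_i$, applying \eqref{eq:good} to both $s$ and $s'$ gives
\[
-\rho\le s_i\ip{\hat c_i}{u(s)}\le\rho+2t .
\]
Thus $|\ip{\hat c_i}{u(s)}|\le3t$ for all $s\in\mathcal Q$. By Lemma~\ref{lem:thin}, choose a $(6t/\gamma)$-separated set $\mathcal P_{l+1}\subseteq\mathcal Q$ of size at least $|\mathcal Q|/B(6/\gamma)$. Every difference $z=u(s)-u(\tilde s)$ of two distinct members of $\mathcal P_{l+1}$ satisfies $|\ip{\hat c_i}z|\le6t\le\gamma\|z\|$. Together with \eqref{eq:nearmax} and \eqref{eq:maurey}, this yields
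\[
|\ip{w_l}z|\le4\gamma k^2\|w_l\|\,\|z\|=\frac1k\|w_l\|\,\|z\| .
\]

The size assumption ensures $|\mathcal P_l|\ge2$ for all $l\le k$. For $l'>l$, the vector $2w_{l'}$ is such a difference $z$. Hence $w_1,\dots,w_k$ have pairwise absolute cosines at most $1/k$. They are $(1/k)$-maximal by \eqref{eq:nearmax}, which contradicts $q(C)<k$.
\end{proof}

\section{BRLS with a Bounded Index}\label{sec:bounded}

\subsection{The Inner Problem}

Algorithm~\ref{alg:list} maintains a packing while halving the scale. It uses the rational set $V=\{\mathbf 0\}\cup\{\pm c_i/\alpha_i:i\in[n]\}$, which lies in the unit ball, and the constant $N_0=(32k^2)^2$.

\begin{algorithm}[h]
\caption{Multiscale List Algorithm}\label{alg:list}
\begin{algorithmic}[1]
\REQUIRE $b$, $C$, an integer $k>p(C)$, and $T\ge1$.
\STATE $\mathcal L_0\leftarrow\{s(b)\}$;
\FOR{$j=0,\dots,T-1$}
\STATE form all candidates $v=u(s)+\frac{8k^2\rho_j}{N_0}(v_1+\dots+v_{N_0})$ with $s\in\mathcal L_j$ and $v_1,\dots,v_{N_0}\in V$;
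\STATE keep the candidates whose value $\Psi(v)$ is within $\rho_j^2/16$ of the largest one;
\STATE $\mathcal L_{j+1}\leftarrow$ a maximal $\rho_{j+1}$-separated subset of $\{s(v):v\text{ kept}\}$;
\ENDFOR
\RETURN $\hat s=s(v)$ for a candidate $v$ of the last stage with largest $\Psi(v)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:inner}
Fix $k$. If $p(C)<k$, Algorithm~\ref{alg:list} finds $\hat s$ with $f(\hat s)\ge(1-\epsilon)f^*$ in time polynomial in the input length and $1/\epsilon$. If $q(C)<k$, it finds a maximizer of $f$ in polynomial time.
\end{lemma}

\begin{proof}
We claim that $\mathcal L_j$ is a $\rho_j$-packing containing some $s$ with $\|u(s)-u^*\|\le2\rho_j$. For $j=0$ this follows from \eqref{eq:psi2} and $\|b-u^*\|\le\rho_0$.

Assume the claim for $j$ and write $\rho=\rho_j$. Apply Lemma~\ref{lem:exchange} to $s$ and $s^*$. It gives $R(a)\le2\rho$, hence $\sum_{i\in D}\|c_i\|\le2k^2\rho$ by Lemma~\ref{lem:index}(ii). Therefore
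\[
u^*-u(s)=2\sum_{i\in D}s_i^*c_i\in8k^2\rho\operatorname{conv}V .
\]
By Maurey's lemma, some candidate $v$ has $\|v-u^*\|\le\rho/4$. By \eqref{eq:psi2}, $\Psi(v)\ge f^*-\rho^2/16$. Thus $v$ is kept, and every kept candidate has value at least $f^*-\rho^2/8$. So $\mathcal L_{j+1}$ is a $\rho_{j+1}$-packing. Moreover, $\|u(s(v))-v\|\le\rho/4$, and some member of $\mathcal L_{j+1}$ is within $\rho/2$ of $s(v)$. Its image is within $\rho=2\rho_{j+1}$ of $u^*$. This proves the claim and shows that $f(\hat s)\ge f^*-\rho_T^2$.

Stage $j$ has at most $|\mathcal L_j|(2n+1)^{N_0}$ candidates, each of bit length polynomial in $j$ and the input length. Averaging over $s$ gives $f^*\ge\max_i\|c_i\|^2$, so $\rho_0\le6n\sqrt{f^*}$. For the first assertion take $T=\lceil\log_2(6n/\sqrt\epsilon)\rceil$. The lists then have at most $B(2)^T$ elements, which is polynomial in $n/\epsilon$.

For the second assertion, scale $b$ and $C$ to be integral and take the least $T$ with $\rho_T<1$. Then $f(\hat s)=f^*$, and $T$ is polynomial in the input length. Proposition~\ref{prop:count} bounds the size of every list by a polynomial in $n$ and $T$.
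\end{proof}

\subsection{The Minimax Problem}

The indices do not depend on $b$, so Lemma~\ref{lem:inner} applies at every rational $x$.

\begin{theorem}\label{thm:alg}
Fix $k$. On matrices with $q(C)<k$, a global minimax point of \ref{brls} can be computed in deterministic polynomial time. On matrices with $p(C)<k$, the problem has a deterministic FPTAS.
\end{theorem}

\begin{proof}
Let $\Phi(b)=\max_s\|b+Cs\|^2$ and $\mathcal B=b(\mathcal X)$. The function $\Phi(b)-\|b\|^2$ is convex. Hence $\Phi$ has a unique minimizer $b^*$ on $\mathcal B$, and $\Phi(b)-\Phi(b^*)\ge\|b-b^*\|^2$ there.

Suppose $q(C)<k$. The problem is to minimize $\|b\|^2+t$ subject to $x\in\mathcal X$, $b=b(x)$, and $t\ge2\ip b{Cs}+\|Cs\|^2$ for all $s$. An optimal point also minimizes this objective on the affine subspace given by its active constraints. At most $m+r+1$ constraints describe that subspace, and all minimizers on it have the same $b$. Thus $b^*$ is determined by a rational linear system of polynomial size and has polynomial bit length.

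Lemma~\ref{lem:inner} evaluates $\Phi$ exactly. The ellipsoid method, run in the affine hull of $\mathcal X$, therefore approximates $b^*$ within $2^{-L}$ in time polynomial in $L$ and the input length \cite[Section 4.3]{GLS}. Continued fractions recover $b^*$. A linear program gives $x\in\mathcal X$ with $b(x)=b^*$, and one more inner call gives $y$.

Now suppose $p(C)<k$, and put $\gamma=\epsilon/2$. Let $R_0=\max_s\|Cs\|$. Use Lemma~\ref{lem:inner} with $b=\mathbf 0$ to find $s$ with $\|Cs\|^2\ge R_0^2/2$, and set $S=\{s,-s\}$. Repeat the following round.
\begin{itemize}
\item Compute $M=\min_{b\in\mathcal B}\max_{s\in S}\|b+Cs\|^2$ and a minimizer $b=b(x)$ by convex quadratic programming \cite{KTK}.
\item Find $s$ with $\|b+Cs\|^2\ge(1-\gamma)\Phi(b)$. Stop if $\|b+Cs\|\le(1+\gamma)\sqrt M$, and otherwise add $s$ to $S$.
\end{itemize}
We always have $M\le\Phi(b^*)$, so on stopping $(x,(\mathbf 1-s)/2)$ is a $(1-\epsilon,0)$-approximate minimax point. Initially $M\ge\Phi(b^*)/3$, since $\|b\|^2+R_0^2/2\ge(\|b\|+R_0)^2/3$. If $(M',b')$ belongs to the next round, strong convexity and the triangle inequality give
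\[
M'\ge M+\|b'-b\|^2,\qquad\sqrt{M'}\ge(1+\gamma)\sqrt M-\|b'-b\| .
\]
Whether or not $\|b'-b\|\ge\gamma\sqrt M/2$, it follows that $M'\ge(1+\gamma^2/4)M$. Hence there are $O(\epsilon^{-2})$ rounds.
\end{proof}

\begin{remark}
The degree of the polynomial is large, and we have not optimized it. It must depend on $k$ unless $\mathrm{FPT}=\mathrm W[1]$, because $q(C)\le\operatorname{rank}C$ and the inner problem is $\mathrm W[1]$-hard when parameterized by the rank \cite{Das,DJ}.
\end{remark}

\section{BRLS with an Unbounded Index}\label{sec:unbounded}

The reductions below take $\mathcal X$ to be a single point and $b=\mathbf 0$. An $(\alpha,\epsilon)$-approximate minimax point then gives $s$ with $f(s)\ge\alpha f^*$, whatever the value of $\epsilon$.

We also use the following observation. Suppose a Gram matrix $G$ is a limit of Gram matrices $G_j$ of signed unit columns, with repetitions allowed, of members of $\mathcal C$. Then any vectors with Gram matrix $G$ form a matrix in $\mathcal C_\eta$ for every $\eta>0$, since $G_j^{1/2}\to G^{1/2}$.

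\subsection{Unbounded Sum Index}

A \emph{gadget} is a list of nonzero rational vectors $v_i=(z_i,h_i)$, $i\in[N]$, such that $\sum_iz_i=\mathbf 0$ and the two constant sign vectors are the only maximizers of $\|\sum_i\sigma_iv_i\|$. Its \emph{copies} are
\[
v_{l,i}=(z_i,\ e_l\otimes h_i),\qquad l\in[M].
\]
Thus the $z$-components are shared, and the $h$-components of different copies lie in orthogonal spaces. Put $A=\|\sum_iv_i\|$, and choose $\gamma>0$ such that $\|\sum_i\sigma_iv_i\|^2\le A^2-\gamma$ for every nonconstant $\sigma$.

\begin{lemma}\label{lem:scales}
Let $\Lambda\ge2$ be an integer with $\Lambda-1\ge6A^2/\gamma$. Define
\[
f_0(s)=\Big\|\sum_{l\in[M]}\Lambda^l\sum_is_{l,i}v_{l,i}\Big\|^2,\qquad F_0=A^2\sum_{l\in[M]}\Lambda^{2l}.
\]
If $s$ is constant on each copy, then $f_0(s)=F_0$. Otherwise $f_0(s)\le F_0-\gamma/2$.
\end{lemma}

\begin{proof}
Let $(Z_l,H_l)=\sum_is_{l,i}v_i$. Then $f_0(s)=\|\sum_l\Lambda^lZ_l\|^2+\sum_l\Lambda^{2l}\|H_l\|^2$. A constant copy has $Z_l=\mathbf 0$ and $\|H_l\|=A$. If $j$ is the last nonconstant copy, then
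\[
\Big\|\sum_{l\le j}\Lambda^lZ_l\Big\|^2\le\Lambda^{2j}\Big(\|Z_j\|+\frac A{\Lambda-1}\Big)^2\le\Lambda^{2j}\Big(\|Z_j\|^2+\frac\gamma2\Big).
\]
Now use $\|Z_j\|^2+\|H_j\|^2\le A^2-\gamma$, and $\|H_l\|\le A$ for all $l$.
\end{proof}

\begin{lemma}\label{lem:gadget}
Suppose $p$ is bounded and $q$ is unbounded on $\mathcal C$. For every $\eta>0$ there is a gadget such that, for every $M$, its $M$ copies form a matrix in $\mathcal C_\eta$.
\end{lemma}

\begin{proof}
Let $p<k$ on $\mathcal C$. Take $\zeta>0$ small in terms of $k$ and $\eta$, and $N\ge(20/\zeta^2)^2$.

\textbf{Step 1: sums with $N$ terms.}
Given $M$, choose $C\in\mathcal C$ with $q(C)\ge\max\{M,4/\zeta^2\}$, and take $M$ of the corresponding sums $w_l=w(a^l)$, scaled so that $\|a^l\|_1=1$. Then
\[
k^{-2}\le R(a^l)\le\|w_l\|+\zeta^2/4,\qquad|\ip{w_l}{w_{l'}}|\le\zeta^2/4\quad(l\ne l').
\]
For each $l$, sample $N$ vectors $v_{l,1},\dots,v_{l,N}$, choosing $\operatorname{sign}(a^l_j)\hat c_j$ with probability $|a^l_j|$. Let $\bar v_l$ be their mean. By Maurey's lemma and \eqref{eq:sym}, there is a sample for which $\|\bar v_l-w_l\|$ and the supremum in \eqref{eq:sym} add up to at most $\zeta^2/4$. Consequently,
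\begin{equation}\label{eq:bundle}
\max_\sigma\Big\|\frac1N\sum_i\sigma_iv_{l,i}\Big\|\le\|\bar v_l\|+\zeta^2,\qquad
\|\bar v_l\|\ge\frac1{2k^2},\qquad
|\ip{\bar v_l}{\bar v_{l'}}|\le\zeta^2\quad(l\ne l').
\end{equation}

\textbf{Step 2: a homogeneous limit.}
The number $N$ is independent of $M$. Partition $[-1,1]^{N\times N}$ into finitely many small cells. Color each $l$ by the cell of $(\ip{v_{l,i}}{v_{l,j}})_{i,j}$, and each pair $l<l'$ by the cell of $(\ip{v_{l,i}}{v_{l',j}})_{i,j}$. Ramsey's theorem gives arbitrarily large sets of indices $l$ on which both colorings are constant.

Let the cells shrink and the sets grow, and pass to a convergent subsequence. We obtain matrices $S$ and $K$ and unit vectors $v_{l,i}$, $l\ge1$, in a Hilbert space, with
\[
\ip{v_{l,i}}{v_{l,j}}=S_{ij},\qquad\ip{v_{l,i}}{v_{l',j}}=K_{ij}\quad(l<l').
\]
These vectors satisfy \eqref{eq:bundle}. Each finite part of their Gram matrix is a limit of Gram matrices of signed unit columns of members of $\mathcal C$.

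Let $z_i$ be the weak limit of $v_{l,i}$ along a common subsequence $l\to\infty$. Then $\ip{v_{l,i}}{z_j}=K_{ij}$ and $\ip{z_i}{z_j}=K_{ij}$. In particular, $K$ is symmetric. The differences $v_{l,i}-z_i$ are therefore orthogonal to all $z_j$, are orthogonal for different $l$, and have Gram matrix $S-K$ for each $l$. Up to an isometry, $v_{l,i}=(z_i,e_l\otimes h_i)$ for unit vectors $v_i=(z_i,h_i)\in\R^N\times\R^N$. Write $\bar v=(\bar z,\bar h)$ for their mean. The last inequality in \eqref{eq:bundle} gives $\|\bar z\|\le\zeta$.

\textbf{Step 3: correction to an exact gadget.}
Append the coordinate $\sqrt\zeta$ to every $h_i$. Let $\sigma$ maximize the length of the signed mean of the new vectors, and let $\bar\sigma$ be the mean of its entries. We may assume $\bar\sigma\ge0$. Comparing with the all-plus signing and using \eqref{eq:bundle}, we get $\zeta(1-\bar\sigma^2)\le2\zeta^2$. Hence $1-\bar\sigma\le2\zeta$.

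Multiply the $i$th vector by $\sigma_i$. The all-plus signing is now optimal. The mean has norm at least $1/(2k^2)$, and its $z$-component has norm at most $3\zeta$. Append a second coordinate $\sqrt\zeta$ to every $h_i$. The constant signings become the only maximizers.

Next, rotate all $N$ vectors in the plane spanned by the $z$-component and the $h$-component of their mean, until the mean has zero $z$-component. The angle is $O(k^2\zeta)$. The rotation preserves inner products, so it preserves the set of maximizers. Finally, strict optimality is an open condition and $\sum_iz_i=\mathbf 0$ is a rational linear condition. An arbitrarily small further change therefore makes the vectors rational.

The result is a gadget whose $i$th vector is within $O(\sqrt\zeta+k^2\zeta)$ of $\pm v_i$. The same bound holds in every copy. For small $\zeta$, the observation at the start of this section completes the proof.
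\end{proof}

\begin{proposition}\label{prop:hardq}
If $p$ is bounded and $q$ is unbounded on $\mathcal C$, then computing a global minimax point is NP-hard on $\mathcal C_\eta$ for every $\eta>0$.
\end{proposition}

\begin{proof}
Fix a gadget from Lemma~\ref{lem:gadget} for the angle $\eta/2$. We reduce from Max-Cut on a graph $([M],\mathcal E)$. Take the columns $\Lambda^lv_{l,i}$ of Lemma~\ref{lem:scales}. For each edge $\{l,l'\}$, append a row with entries $\omega$ and $-\omega$ in columns $(l,1)$ and $(l',1)$, and zeros elsewhere. Choose a rational $\omega>0$ of polynomial bit length with $4\omega^2|\mathcal E|<\gamma/2$ and $\omega\sqrt{|\mathcal E|}\le\eta\|v_1\|/2$.

The new rows turn each column by at most $\eta/2$, so the matrix lies in $\mathcal C_\eta$. Its objective is
\[
f(s)=f_0(s)+\omega^2\sum_{\{l,l'\}\in\mathcal E}(s_{l,1}-s_{l',1})^2 .
\]
By Lemma~\ref{lem:scales}, every maximizer is constant on each copy. Hence $(f^*-F_0)/(4\omega^2)$ is the size of a maximum cut. The gadget is independent of the graph, so the construction takes polynomial time.
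\end{proof}

\subsection{Unbounded Column Index}

\begin{proposition}\label{prop:hardp}
If $p$ is unbounded on $\mathcal C$, then for all $\eta>0$, $\alpha>2/\pi$ and $\epsilon\ge0$, computing an $(\alpha,\epsilon)$-approximate minimax point is NP-hard on $\mathcal C_\eta$.
\end{proposition}

\begin{proof}
By \cite[Theorem 1.3]{BRS}, it is NP-hard to approximate $R_0^2=\max_s\|C^0s\|^2$, for a given matrix $C^0$, within any fixed factor greater than $2/\pi$. Let $C^0$ have $n$ columns $c_i^0$. Choose a rational $\lambda$ with $\eta/4\le\lambda\max_i\|c_i^0\|\le\eta/2$. Form the $nM$ columns
\[
(e_i\otimes e_j,\ \lambda c_i^0),\qquad i\in[n],\ j\in[M].
\]
They are within angle $\eta/2$ of an orthonormal system. Since $p$ is unbounded, every finite orthonormal system lies in $\mathcal C_{\eta/2}$. So the new matrix lies in $\mathcal C_\eta$.

By convexity, $f^*=nM+\lambda^2M^2R_0^2$. If $f(s)\ge\alpha f^*$, then, using $\lambda R_0\ge\eta/4$,
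\[
\Big(\alpha-\frac{16n}{\eta^2M}\Big)R_0^2\le\frac{f(s)-nM}{\lambda^2M^2}\le R_0^2 .
\]
Taking $M$ to be a large constant multiple of $n$ gives a fixed factor greater than $2/\pi$.
\end{proof}

\subsection{The Trichotomy}

\begin{theorem}\label{thm:tri}
Let $\mathcal C$ be any family of real matrices with nonzero columns. For \ref{brls} with affine $F$, a polytope $\mathcal X$ and rational data, exactly one of the following cases holds.
\begin{enumerate}
\item[(a)] The index $q$ is bounded on $\mathcal C$. For some $\eta>0$, a global minimax point can be computed in polynomial time on $\mathcal C_\eta$.
\item[(b)] The index $p$ is bounded and $q$ is unbounded on $\mathcal C$. For some $\eta>0$ there is an FPTAS on $\mathcal C_\eta$. For every $\eta>0$, computing a global minimax point is NP-hard on $\mathcal C_\eta$.
\item[(c)] The index $p$ is unbounded on $\mathcal C$. For all $\eta>0$, $\alpha>2/\pi$ and $\epsilon\ge0$, computing an $(\alpha,\epsilon)$-approximate minimax point is NP-hard on $\mathcal C_\eta$.
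\end{enumerate}
\end{theorem}

\begin{proof}
The cases are exhaustive and disjoint because $p\le q$. The algorithms follow from Lemma~\ref{lem:stable} and Theorem~\ref{thm:alg}. The lower bounds are Propositions~\ref{prop:hardq} and~\ref{prop:hardp}.
\end{proof}

\begin{remark}
The lower bounds concern $\mathcal C_\eta$, and $\mathcal C$ itself may be easier. The acute matrices are tractable, yet they contain all identity matrices and fall under (c). So do the obtuse matrices. In case (c), the general semidefinite oracle used in \cite{ZC} has the best possible ratio on every $\mathcal C_\eta$ with $\eta>0$, unless $\mathrm P=\mathrm{NP}$.
\end{remark}

\section{Sharp Angle Thresholds}\label{sec:thresholds}

\subsection{Columns near a Subspace}

For $z$ uniform on the unit sphere of $\R^d$, put
\[
\mu_d=\E|z_1|=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)} .
\]
Thus $\mu_1=1$, $\mu_2=2/\pi$, $\mu_3=1/2$, and $\mu_d\sim\sqrt{2/(\pi d)}$.

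\begin{theorem}\label{thm:rank}
Fix $d\ge1$ and $0\le\theta<\pi/2$. On $\mathcal N(d,\theta)$, problem \ref{brls} has an FPTAS. Computing a global minimax point takes polynomial time if $\tan\theta<\mu_d$, and is NP-hard if $\tan\theta>\mu_d$.
\end{theorem}

\begin{proof}
Let $E$ be the subspace. Lemma~\ref{lem:index}(iii) gives $p(C)\le2d/\cos^2\theta$, so there is an FPTAS.

Suppose $\tan\theta<\mu_d$. Averaging over unit vectors $e\in E$, and noting that $\mu_d$ decreases with $d$, we obtain $R(a)\ge\mu_d\cos\theta\,\|a\|_1$. A $\xi$-maximal sum $w=w(a)$ therefore satisfies
\[
\|P_{E^\perp}w\|\le\sin\theta\,\|a\|_1\le(1+\xi)\frac{\tan\theta}{\mu_d}\|w\| .
\]
For small fixed $\xi$, the factor on the right is less than one. By Lemma~\ref{lem:index}(iii), $q$ is bounded, and Theorem~\ref{thm:alg} applies.

For the lower bound, we first prove that
\begin{equation}\label{eq:sphere}
\E\,|z_1/\mu_d+t|\le\sqrt{1+t^2}\qquad\text{for all }t\in\R .
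\end{equation}
Write $g=\|g\|z$ and $X=g_1/\E|g_1|$, so that $X\sim N(0,\pi/2)$ and $\E[X\mid z]=z_1/\mu_d$. By Jensen's inequality and symmetry, it suffices to bound $\phi(t)=\E|X+t|$ for $t\ge0$. We have $\phi(0)=1$ and $\phi'(t)=\Pr(|X|\le t)\le2t/\pi$. For $t\le1$ this gives $\phi(t)\le1+t^2/\pi\le\sqrt{1+t^2}$. For $t\ge1$,
\[
\phi(t)=\E\max\{|X|,t\}\le t+\frac{\E X^2}{4t}=t+\frac\pi{8t}\le\sqrt{1+t^2},
\]
since $\pi/4+\pi^2/64<1$. This proves \eqref{eq:sphere}.

Let $\theta_d=\arctan\mu_d$, and let $\nu$ be a finitely supported symmetric probability measure on the unit sphere of $\R^d$. Consider the columns $(\cos\theta_d\,z,\ \sin\theta_d\,e_l)$, with $z$ in the support of $\nu$ and $l\in[M]$. They form a matrix in $\mathcal N(d,\theta_d)$. For each $l$, the coefficients $a=\nu$ give the sum $w_l=(\mathbf 0,\sin\theta_d\,e_l)$. These sums are orthogonal, and
\[
\frac{R(a)}{\|w_l\|}=\max_{\|e\|^2+t^2\le1}\E_{z\sim\nu}\,\big|\ip ze/\mu_d+t\big| .
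\]
For the uniform measure, the right side equals $1$ by \eqref{eq:sphere} and homogeneity. The integrands are uniformly Lipschitz in $z$, so the right side tends to $1$ as $\nu$ converges weakly to the uniform measure. Hence $q$ is unbounded on $\mathcal N(d,\theta_d)$. For $\theta>\theta_d$, apply Proposition~\ref{prop:hardq} with $\eta=\theta-\theta_d$, and note that $\mathcal N(d,\theta_d)_\eta\subseteq\mathcal N(d,\theta)$.
\end{proof}

\subsection{Angles Bounded away from a Right Angle}

\begin{theorem}\label{thm:gap}
Fix $0<\delta\le1$. On $\mathcal G(\delta)$, problem \ref{brls} has an FPTAS. Computing a global minimax point takes polynomial time if $\delta>1/3$, and is NP-hard if $\delta\le1/3$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:index}(iii), with $E$ spanned by $c_1$, gives $p(C)\le2/\delta^2$. So there is an FPTAS.

\textbf{The case $\delta>1/3$.}
We bound $q$. Take $\zeta>0$ small in terms of $\delta$, and let $M=\lceil\zeta^{-2}\rceil$. All implied constants below are absolute. By Ramsey's theorem there is $k\ge M$ such that any $k$ unit vectors include $M$ whose pairwise inner products lie in an interval $[t,t+\zeta]$ with $|t|\le1$.

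Suppose $q(C)\ge k$, and take $k$ corresponding sums $w_l$. Scale their coefficient vectors to have $\|a\|_1=1$, so that each $w_l$ is a convex combination of signed unit columns. Let $z_l$ be a signed column in this combination having the largest inner product with $w_l$. Keep $M$ indices $l$ given by Ramsey's theorem, and let $\bar z$ be the mean of their vectors $z_l$.

The Gram matrix of these $z_l$ differs from $t\mathbf 1\mathbf 1^\top+(1-t)I$ by at most $\zeta$ in each entry. Hence
\begin{equation}\label{eq:core}
\ip{z_l}{\bar z}=\|\bar z\|^2+O(\zeta),
\end{equation}
and the Gram matrix of the vectors $z_l-\bar z$ has norm at most $2+M\zeta$. For every column, it follows that $\frac1M\sum_l\ip{\hat c_i}{z_l-\bar z}^2\le3\zeta$. Since $|\ip{\hat c_i}{z_l}|\ge\delta$ for all $l$,
\[
|\ip{\hat c_i}{\bar z}|\ge\delta':=\delta-\sqrt{3\zeta}\qquad\text{for all }i.
\]
The Gram matrix of the unit vectors $w_l/\|w_l\|$ has norm less than $2$. Thus some $l$ satisfies $|\ip{\bar z}{w_l}|\le2\zeta\|w_l\|$. Write $w=w_l$, $z=z_l$ and $\beta=\ip zw/\|w\|$. The choice of $z$ gives $0<\|w\|\le\beta\le1$.

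Split the convex combination as $w=w_++w_-$, according to the sign of the inner product of each signed column with $\bar z$. Let $a_+$ and $a_-$ be the total weights of the two parts, so $a_++a_-=1$. Every signed column $v$ in the negative part satisfies $\ip vz\le-\delta$. Otherwise $\ip vz\ge\delta$, and \eqref{eq:core} would give
\[
3\delta'\le\ip v{z-2\bar z}\le\|z-2\bar z\|=1+O(\zeta),
\]
which is false for small $\zeta$. Therefore
\[
\ip{w_-}z\le-\delta'a_-,\qquad
\ip{w_-}{\bar z}=\ip w{\bar z}-\ip{w_+}{\bar z}\le2\zeta\|w\|-\delta'a_+ .
\]
It follows that
\[
\ip{w_+-w_-}{z+\bar z}=\ip w{z+\bar z}-2\ip{w_-}{z+\bar z}\ge\|w\|\Big(\beta+\frac{2\delta'}\beta-6\zeta\Big).
\]
Since $w$ is $\zeta$-maximal, $\|w_+-w_-\|\le(1+\zeta)\|w\|$. We conclude that
\[
\beta+2\delta'/\beta\le\|z+\bar z\|+O(\zeta).
\]
Projecting $z-\bar z$ onto $w$ also gives $\beta\le\|z-\bar z\|+2\zeta$. Both norms are at most $2$. By the arithmetic--geometric mean inequality and \eqref{eq:core},
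\[
12\delta'\le\Big(\beta+\frac{2\delta'}\beta\Big)^2+3\beta^2\le\|z+\bar z\|^2+3\|z-\bar z\|^2+O(\zeta)=4+O(\zeta).
\]
This is impossible for small $\zeta$. Hence $q(C)<k$, and Theorem~\ref{thm:alg} applies.

\textbf{The case $\delta\le1/3$.}
Use the gadget $v_1=(1;1,1)$, $v_2=(-1;1,1)$, where the first coordinate is the $z$-component. It has $A^2=8$ and $\gamma=4$, so we may take $\Lambda=13$. Its copies are $\pm e+h_l$, where $e,h_1,\dots,h_M$ are orthogonal, $\|e\|=1$ and $\|h_l\|^2=2$. These vectors span the classical equiangular lines with cosine $1/3$ \cite{LS}.

Given a graph $([M],\mathcal E)$ with at least one edge, take the columns $13^l(\pm e+h_l)$. For each edge $\{l,l'\}$, add the column
\[
\omega\big(e+13^{-l}h_l-13^{-l'}h_{l'}\big),\qquad\omega=\frac1{8|\mathcal E|^2F_0}.
\]
After division by $\omega$, an edge column is within $0.11$ of $e$ and has norm at most $1.01$. Its inner product with $\pm e+h_j$ is at least $11/13$ in absolute value. All absolute cosines involving edge columns thus exceed $1/3$, and the matrix lies in $\mathcal G(1/3)$.

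Every signed sum of edge columns has norm at most $2\omega|\mathcal E|$. If some copy has nonconstant signs, Lemma~\ref{lem:scales} gives
\[
f(s)\le F_0-2+4\omega|\mathcal E|\sqrt{F_0}+4\omega^2|\mathcal E|^2<F_0 .
\]
Otherwise, let $\sigma_l$ be the sign of copy $l$. The copies sum to $2\sum_l13^l\sigma_lh_l$, whose inner product with the column of $\{l,l'\}$ is $\pm4\omega(\sigma_l-\sigma_{l'})$. Optimizing the edge signs gives a value in
\[
\big[F_0+16\omega\operatorname{cut}(\sigma),\ F_0+16\omega\operatorname{cut}(\sigma)+4\omega^2|\mathcal E|^2\big].
\]
Since $4\omega^2|\mathcal E|^2<16\omega$, the size of a maximum cut is $\lfloor(f^*-F_0)/(16\omega)\rfloor$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For linear \ref{brls}, and assuming $\mathrm P\ne\mathrm{NP}$, we have determined which restrictions on the noise directions remain useful under small perturbations. A bounded sum index characterizes exact polynomial-time solvability. A bounded column index characterizes the existence of an FPTAS, and without it the ratio $2/\pi$ cannot be improved. The first condition holds for mixed-angle matrices of unbounded rank and arbitrary column lengths, up to the thresholds in Theorems~\ref{thm:rank} and~\ref{thm:gap}.

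The algorithms are theoretical, and reducing their exponents is a natural next step. We also leave open the boundary case $\tan\theta=\mu_d$ for $d\ge2$. For $d=1$ that case is polynomial, because the matrix becomes acute after negating suitable columns.

\end{document}
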